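# What a Flow Map Language Model Computes: Gaussian One-Hot Flows Are Unmasking Races

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow language models carry Gaussian noise to one-hot text along an ODE, and one-step models are trained to imitate its solution operator, the flow map. This map has been known explicitly only in symmetric examples, and it is usually contrasted with discrete diffusion. We prove that at high entropy the exact flow is an *unmasking process*. For every data distribution, vocabulary and length, its denoiser tracks an explicit partially masked copy of the final text. The mean squared error per token is $O(r^{-1/2})$ at signal amplitude $r$, with an absolute constant.

We then compute the flow map itself. At fixed length, as the largest unigram probability tends to zero, it agrees with probability tending to one with an explicit *race among phrases*. The dependence between tokens can be arbitrary. For data within relative entropy $o(\sqrt{\log|V|})$ of uniform, this race is the exponential-clock sampler of masked diffusion, so the two models produce the same text from the same seed. The scale $\sqrt{\log|V|}$ is sharp.

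## 1 Introduction

Masked diffusion models generate text by revealing tokens at random times [2, 3]. The flow language models (FLMs) of Lee et al. [1] instead move Gaussian noise to one-hot text deterministically. A network trained on the resulting flow map generates in one step. Lee et al. attribute their gains to this structure and argue that discrete diffusion lacks it. They also observe that tokens are settled in a narrow window, and they rely on a change of time based on the decoding error rate.

This leaves open what function a one-step model is being asked to learn. Agarwal and Kim [4] compute it for palindromes and describe it as intractable in general. Known links between continuous and discrete models either compare noising processes [5, 6] or construct a different flow [7, 8]. To our knowledge, none describes the trajectories of the Gaussian flow of [1].

**We determine these trajectories, and their endpoints, in the high-entropy regime.** Our main contributions are:

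- **The flow unmasks (Theorem 3.2).** A set of tokens is revealed when its Gaussian evidence pays for its surprisal. The bound is nonasymptotic, needs no assumption on the data, and is uniform in length and vocabulary.
- **The flow map is a race (Theorem 3.4).** Every phrase accumulates a load that is an explicit integral involving the initial noise. The first to reach load one is unmasked. After at most $L$ such events, the race has produced the endpoint of the ODE.
- **Equivalence with masked diffusion has a sharp threshold (Corollaries 3.3 and 3.5).** Below it, the decoding-error time of [1] is the unmasking probability, and the two models agree seed by seed. At the threshold, the Gaussian flow starts to unmask correlated tokens jointly.

## 2 Background

**Phrases.** Let $p$ be a distribution on $V^L$. A *phrase* $u$ assigns tokens to some positions of $[L]$ and leaves the others masked. Write $|u|$ for its number of tokens and $p(u)$ for the probability that a sample extends it. Phrases of probability zero are ignored. For phrases on disjoint positions, $uc$ is their union and $p(c|u)=p(uc)/p(u)$.

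Let $\mathbf e(u)\in\mathbb R^{L\times|V|}$ be the one-hot encoding, with zero rows at masked positions, and put $y(u)=\langle y,\mathbf e(u)\rangle$. For a sequence $w$, $w_S$ is its restriction to $S$. For $g\in\mathbb R^L$, $g_S=\sum_{l\in S}g_l$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We set $Q=1-\Phi$ and $r_V=\sqrt{2\log|V|}$.

**Flow language models** use the interpolant $I_t=(1-t)z+t\,\mathbf e(Y')$, with independent $z\sim\mathsf N(0,I)$ and $Y'\sim p$. They sample by solving $\dot x_t=(\mathbb E[\mathbf e(Y')\mid I_t=x_t]-x_t)/(1-t)$. Define

$$A_r(c|u;y)=p(c|u)\,e^{r y(c)-|c|r^2/2},\qquad Z_r(u;y)=\sum_{c:\,uc\in V^L}A_r(c|u;y),\tag{1}$$

omitting $u$ when it is empty. In the variables $r=t/(1-t)$ and $y_r=x_t/(1-t)$, the ODE is

$$\frac{dy_r}{dr}=D_r:=\sum_{w\in V^L}P_r(w)\,\mathbf e(w),\qquad P_r(w)=\frac{A_r(w;y_r)}{Z_r(y_r)},\qquad y_0=z.\tag{2}$$

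Here $D_r$ is the exact denoiser along the trajectory, with entries $D_r^l(v)$. We write $P_r(c)$ for the posterior probability of extending $c$. We use the standard fact [9] that $y_r$ has the law of $z+r\mathbf e(Y')$. This law has density $Z_r$ with respect to $\mathsf N(0,I)$.

**Masked diffusion** can be simulated exactly by the next-reaction method [10]. Give every token $v$ at every position $l$ an independent $\mathrm{Exp}(1)$ clock $E^l_v$. In state $u$, each clock at a masked position runs down at speed $p(v\text{ at }l\mid u)$. When a clock reaches zero, its token is unmasked. We call this the *masked race*.

Further related work is discussed in Appendix A.

## 3 Theoretical Framework

### 3.1 Terminal noise

Our analysis labels each trajectory by its behavior as $r\to\infty$.

**Lemma 3.1.** *Almost surely there is a sequence $Y$ such that $y_r-r\mathbf e(Y)$ has a limit $\xi$. The pair $(Y,\xi)$ has law $p\otimes\mathsf N(0,I)$.*

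A proof is in Appendix B.1. The one-step flow map is therefore $X_{0,1}(z)=\mathbf e(Y)$.

Call the entries $(l,Y_l)$ *true* and all others *false*. Let $g_l$ and $\eta_l(r)$ be the true entries in row $l$ of $\xi$ and $y_r$. Every entry of $y_r$ is nondecreasing, so

$$z\le y_r\le\xi\ \text{ on false entries},\qquad \eta_l(r)=g_l+r+b_l(r),\quad b_l(r):=\int_r^\infty\!\big(1-D^l_s(Y_l)\big)ds\ge0.\tag{3}$$

### 3.2 Flow language models unmask

Define

$$W_S(r)=\log p(Y_S)+r g_S+|S|r^2/2,\qquad S(r)=\arg\max_{S\subseteq[L]}W_S(r).\tag{4}$$

By Lemma 3.1, the law of the masked text $(Y_{S(r)})_{r>0}$ can be described without the ODE: draw $Y\sim p$ and $L$ independent standard normals.

**Theorem 3.2.** *For every $V$, $L$ and $p$, and all $r\ge2$ and $1\le\ell\le r$,*

$$\frac1L\int_r^{r+\ell}\mathbb E\,\big\|D_s-\mathbf e(Y_{S(s)})\big\|^2\,ds\le400\sqrt{\ell/r}.\tag{5}$$

A proof is in Appendix B.2. On average, positions in $S(s)$ have already committed to their final token, and at the other positions no token has appreciable probability. The bound describes the decisions made at large $r$, which are those of high surprisal per token.

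**Corollary 3.3.** *Let $\pi$ be a product distribution and $\kappa=\mathsf{KL}(p\|\pi)/L$. Put $S^\pi(r)=\{l:\log\pi_l(Y_l)+rg_l+r^2/2>0\}$. For $r\ge2$,*

$$\frac1L\int_r^{r+1}\mathbb E\,\big\|D_s-\mathbf e(Y_{S^\pi(s)})\big\|^2ds\le\frac{800+4\sqrt{\kappa+2}}{\sqrt r}.$$

A proof is in Appendix B.3. Given $Y$, positions enter $S^\pi$ independently and never leave it. Position $l$ has entered by time $r$ with probability $\Phi(r/2+r^{-1}\log\pi_l(Y_l))$. This is masked diffusion with a token-dependent schedule [3].

### 3.3 The flow map is a race

We next compute $Y$ from the initial noise $z$. For a phrase $u$, define

$$G_r(u)=\mathbb P\Big(p(Y'_B|u)\,e^{rg'_B+|B|r^2/2}\le1\ \text{ for every set $B$ of masked positions}\Big),\tag{6}$$

where $Y'\sim p(\cdot|u)$ and $g'\sim\mathsf N(0,I_L)$ are independent. This is the probability that no further phrase is worth revealing. It is positive and does not depend on $z$.

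> **Algorithm 1 (phrase race).** Input: $z$. Start at $r=0$ with $u$ empty and all loads zero.
>
> 1. Each nonempty phrase $c$ on the masked positions of $u$ gains load at rate
> $$\lambda_r(c|u)=|c|\,r\;p(c|u)\,e^{r z(c)-|c|r^2/2}\;\frac{G_r(uc)}{G_r(u)}.\tag{7}$$
> 2. When the load of such a phrase reaches $1$, replace $u$ by $uc$, breaking ties arbitrarily. Keep all other loads.
> 3. Return $u$ when it is complete.

**Theorem 3.4.** *For every $L$ and $\delta>0$ there is $\varepsilon>0$ with the following property. Let $V$ be any vocabulary, and let $p$ be any distribution on $V^L$ whose single-token marginal probabilities are all at most $\varepsilon$. With probability at least $1-\delta$ over $z$:*

1. *Algorithm 1 terminates and returns the text encoded by $X_{0,1}(z)$.*
2. *If it unmasks position $l$ at time $\hat T_l$, then $\int_0^\infty|D^l_r(Y_l)-\mathbf 1\{r>\hat T_l\}|\,dr\le\delta$.*
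3. *Its state equals $Y_{S(r)}$ outside a set of times of length at most $\delta$.*

A proof is in Appendices B.4 and B.5. The conditional distributions of $p$ are unrestricted and may be deterministic.

The intuition for (7) is as follows. If a phrase has moved by $\Delta=y_r(c)-z(c)$, its weight has grown by $e^{r\Delta}$, which makes it move faster. To leading order, $e^{-r\Delta}$ equals one minus the load. The feedback therefore runs away when the load reaches one.

**Corollary 3.5.** *Fix $L$ and let $|V|\to\infty$. Run the masked race with the clocks $E^l_v=-\log\Phi(z^l_v)$.*

1. *If $\mathsf{KL}(p\|\mathrm{uniform})=o(r_V)$, then with probability tending to one it returns the text encoded by $X_{0,1}(z)$.*
2. *For every $\alpha>0$ there are distributions with $L=2$ and $\mathsf{KL}(p\|\mathrm{uniform})\sim\alpha r_V$ for which the two outputs differ with probability at least $2\Phi(\alpha/\sqrt2)-1-o(1)$.*

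A proof is in Appendix B.6.

## 4 Algorithmic Aspects

The limits stated in this section are verified in Appendix B.7.

**Time reparameterization.** Lee et al. use $\tau=1-\frac{|V|}{|V|-1}P_e$. Here $P_e$ is the probability that the argmax of a row of the interpolant is not the clean token. If $\mathsf{KL}(p\|\mathrm{uniform})=o(Lr_V)$ as $|V|\to\infty$, then for any growth of $L$,

$$\frac1L\int_0^1\mathbb E\,\big\|D_{r(\tau)}-\mathbf e\big(Y_{\{l:\,\Phi(-g_l)\le\tau\}}\big)\big\|^2d\tau\longrightarrow0.$$

In this regime, their schedule is the linear unmasking schedule.

The conclusion changes under Zipf's law, a case raised in the appendix of [1]. For fixed $L$ and independent tokens with $p(v)\propto1/v$, we have $\tau(\hat T_l)\to0$ in probability. Asymptotically, the whole text is decided before $\tau$ starts to move.

**Strongly dependent data.** Let $p$ be uniform on a Reed–Solomon code of fixed length $L$ and dimension $1\le d<L$. As $|V|\to\infty$, the race ends in a single jump, and $X_{0,1}(z)$ is the codeword nearest to $z$, with probability tending to one. The repetition code of length two gives the mirror-pair rule of [4].

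**Distillation.** Under Corollary 3.5(1), an exact masked denoiser supplies asymptotically correct pairs $(z,X_{0,1}(z))$ in $L$ evaluations, with no ODE solver. This is consistent with the impossibility result in [1], which concerns maps from a finite set to itself. Once the clocks are part of the seed, the two models share a one-step map in the limit.

## 5 Conclusion

At high entropy, the Gaussian one-hot flow unmasks phrases in an order set by conditional surprisal, and its flow map is the outcome of a race. For nearly uniform data, that race is masked diffusion. For strongly dependent data, it selects whole phrases at once.

The results concern the exact denoiser, and Theorem 3.4 holds $L$ fixed. Algorithm 1 ranges over all phrases, so in general it is a description and not an efficient sampler. Since $r_V\approx4.7$ for current vocabularies, our constants do not give useful numerical bounds at that size. We have not tested how closely trained models follow these limits.

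## A Related work

**Dualities.** Sahoo et al. [5] obtain the marginals of uniform discrete diffusion by taking an argmax of Gaussian diffusion. Chen et al. [6] give a related construction for masking. Haxholli [7] builds continuous flows from pretrained masked denoisers. Kim et al. [8] build a straight flow from the Gumbel coupling of an autoregressive model. The idea of giving a discrete sampler a continuous seed is thus not ours. Our result is that the unmodified Gaussian flow produces such a sampler by itself.

**Critical windows.** Sharp transitions in Gaussian denoising have been studied through random energy models [13]. Chen and Wang [12] use the widths of these transitions to separate query complexities on the binary hypercube, a different regime from ours.

**Techniques.** The truncated second moment in Lemma B.1 is standard for the random energy model near criticality [14]. Nested chains of subsets govern the free energy of its nonhierarchical version [15]. Those results describe Gibbs measures at a given temperature. Here we follow a deterministic trajectory through its transitions.

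## B Theoretical details

The *agreement set* of a sequence $w$ is $\{l:w_l=Y_l\}$.

### B.1 Proof of Lemma 3.1

Say that $w\in\operatorname{supp}p$ *leads* at time $r$ if $y_r(w)\ge y_r(w')+1$ for every other $w'$ in the support. A leader has $P_r(w)\ge1-e^{-r}/p(w)$, which exceeds $1/2$ for large $r$. Each difference $y_r(w)-y_r(w')$ then has positive derivative, so $w$ leads forever.

By the law of $y_r$, the probability that a leader exists tends to one. Hence almost surely some $Y$ eventually leads. Then $\|D_r-\mathbf e(Y)\|$ decays exponentially, so $\xi$ exists.

Let $\hat w_r$ maximize $y_r(w)$ over the support. The pair $(\hat w_r,y_r-r\mathbf e(\hat w_r))$ converges almost surely to $(Y,\xi)$. By the law of $y_r$, it also converges in distribution to $p\otimes\mathsf N(0,I)$. ∎

### B.2 Proof of Theorem 3.2

Let $\Psi(r)=\mathbb E\log Z_r(y_r)$, $M(r)=\mathbb E\max_SW_S(r)$ and $\nu(r)=\mathbb E|S(r)|$.

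*Two estimates of $\Psi$.* The point $y=\xi+r\mathbf e(Y)$ has the same law as $y_r$. Given $(Y,g)$, the sequences with agreement set $S$ contribute at most $e^{W_S(r)}$ in expectation to $Z_r(y)$. Jensen's inequality gives $\Psi\le M+L\log2$.

Since $y_r$ has density $Z_r$, summing over all phrases gives

$$\mathbb E\sum_u\frac{A_r(u;y_r)}{Z_r(y_r)}=\sum_up(u)=2^L.$$

Thus $\mathbb E\max_u\log A_r(u;y_r)\le\Psi(r)+L\log2$. By (3), the choice $u=Y_{S(r)}$ has $\log A_r(u;y_r)=\max_SW_S(r)+r\,b_{S(r)}(r)$. Combining the two estimates,

$$|\Psi(r)-M(r)|\le L\log2,\qquad \mathbb E\,b_{S(r)}(r)\le2L/r.\tag{8}$$

*A short window.* The I-MMSE identity [11] says that the mutual information between $Y'$ and $z+r\mathbf e(Y')$ has derivative $r(L-\mathbb E\|D_r\|^2)$. This mutual information equals $Lr^2/2-\Psi(r)$. Hence $\Psi'(r)=r\,\mathbb E\|D_r\|^2$.

For $q>0$ and $0<h\le2$, testing the maximum at time $q$ with $S(q+h)$ gives $M(q+h)-M(q)\le qh\,\nu(q+h)+4L$. Therefore

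$$\int_q^{q+h}\mathbb E\|D_s\|^2ds\le h\,\nu(q+h)+6L/q.$$

By the second part of (8), $\int_q^{q+h}\mathbb E\langle D_s,\mathbf e(Y_{S(q)})\rangle ds\ge h\,\nu(q)-2L/q$. Write $U_q=\mathbf e(Y_{S(q)})$ and expand the square:

$$J_h(q):=\int_q^{q+h}\mathbb E\|D_s-U_q\|^2ds\le h\big(\nu(q+h)-\nu(q)\big)+10L/q.\tag{9}$$

*Averaging.* Take $\delta=\sqrt{\ell/r}\le1$ and $I=[r-\delta,r+\ell]$. Since $0\le\nu\le L$, (9) gives $\int_IJ_{2\delta}\le4\delta^2L+40L\ell/r=44\delta^2L$. For any $q'$ and $s$,

$$\|D_q-U_q\|^2\le3\big(\|D_q-U_{q'}\|^2+\|D_s-U_{q'}\|^2+\|D_s-U_q\|^2\big).$$

Take expectations, average over $q'\in[q-\delta,q]$ and $s\in[q,q+\delta]$, and integrate over $q\in[r,r+\ell]$. Each term in the bracket contributes at most $\delta^{-1}\int_IJ_{2\delta}$. The total is at most $396\,\delta L$. ∎

### B.3 Proof of Corollary 3.3

Write $W_S(r)=\iota_S+\sum_{l\in S}x_l$, where $\iota_S=\log(p(Y_S)/\pi(Y_S))$ and $x_l=\log\pi_l(Y_l)+rg_l+r^2/2$.

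We have $\mathbb Ee^{-\iota_S}\le1$ and $\mathbb Ee^{\iota_S-\iota_{[L]}}\le1$. Summing over $S$ and applying Jensen's inequality gives

$$\mathbb E\big[\max_S\iota_S-\min_S\iota_S\big]\le(\kappa+2)L.\tag{10}$$

Optimality of $S(r)$ gives $\sum_{l\in S(r)\triangle S^\pi(r)}|x_l|\le\iota_{S(r)}-\iota_{S^\pi(r)}$. Also $\mathbb P(|x_l|\le r\delta)\le\delta$. Hence

$$\frac1L\,\mathbb E|S(r)\triangle S^\pi(r)|\le\inf_{\delta>0}\Big(\delta+\frac{\kappa+2}{r\delta}\Big)=2\sqrt{\frac{\kappa+2}{r}}.$$

Combine this with Theorem 3.2 and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

### B.4 A uniform law of large numbers

For $h\ge0$ and $k=|B|\ge1$, let $t$ be the largest root of $rg_B+kr^2/2=h$. For $r\ge0$, the left side is at most $h$ exactly when $r\le t$. Thus

$$\mathbb P(t\ge r)=\Phi(x(r)),\qquad x(r)=\frac{h/r-kr/2}{\sqrt k},\qquad x'(r)=-\frac{x(r)}r-\sqrt k\le-\frac12.$$

The density of $t$ on $[1,\infty)$ is therefore bounded in terms of $L$ alone. It follows that $G_r(u)$ is nonincreasing in $r$, and Lipschitz on $[1,\infty)$ with a constant depending only on $L$.

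Call $y$ *admissible at $r$* if $\sum(\xi^l_v-y^l_v)_+\le r^2$, where the sum runs over entries with $\xi^l_v\le2r$ in the masked rows of $u$.

**Lemma B.1.** *For every $L$ and $\delta>0$ there is $R$ such that, for all $V$, $p$ and $u$, the following holds with probability at least $1-\delta$ over $\xi\sim\mathsf N(0,I)$. For all $r\ge R$ and all $y$ admissible at $r$,*

$$Z_r(u;\xi)\le G_r(u)+\delta,\qquad Z_r(u;y)\ge G_r(u)-\delta.$$

*This event depends only on the rows of $\xi$ that are masked in $u$.*

*Proof.* Replacing $p$ by $p(\cdot|u)$, assume that $u$ is empty. Constants depend only on $L$.

Call $w$ *good at $r$* if all its entries in $\xi$ lie in $[0,2r]$ and $A_r(c;\xi)\le r^{-16}$ for every nonempty subphrase $c$. Let $\tilde Z_r$ be the sum of $A_r(w;\xi)$ over good $w$. Let $Z'_r$ be the same sum over those $w$ that are not good but have $A_r(c;\xi)\le1$ for all subphrases.

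*First moment.* Weighting by $A_r(w;\xi)/p(w)$ shifts the mean of $\xi$ to $r\mathbf e(w)$. Hence

$$G_r-\mathbb E\tilde Z_r=\mathbb EZ_r'\le\rho(r):=\sum_{B\ne\emptyset}\mathbb P\big(-16\log r<W_B(r)\le0\big)+2LQ(r).$$

Given $Y$, the density of $W_B(r)$ is at most $1/r$, so $\rho(r)=O(\log r/r)$. Since $x'\le-1/2$, each event in the sum holds for a set of times $r\ge R$ of length $O(\log R/R)$. Thus $\int_R^\infty\rho=O(\log R/R)$.

*Second moment.* Let $\Gamma_r$ be the sum of $A_r(w;\xi)A_r(w';\xi)$ over good pairs that agree in at least one position. A pair agreeing exactly on the phrase $c$ contributes at most $r^{-16}p(w)p(w')/p(c)$ in expectation. So $\mathbb E\Gamma_r\le2^Lr^{-16}$. Terms with no common entry are independent, and therefore $\operatorname{Var}\tilde Z_r\le2^Lr^{-16}$.

*Lower bound.* Use the grid $r_1=R$, $r_{n+1}=r_n+r_n^{-3}$. With probability $1-O(R^{-2})$, every grid point $r$ has $|\tilde Z_r-\mathbb E\tilde Z_r|\le r^{-5}$ and $\Gamma_r\le r^{-10}$. The latter bound implies that the good sequences through any one entry have total weight at most $r^{-5}$.

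Let $s\in[r,r+r^{-3}]$, let $y$ be admissible at $s$, and put $d=(\xi-y)_+$. Every $w$ that is good at $r$ satisfies

$$A_s(w;y)\ge A_r(w;\xi)\big(1-2Lr^{-2}-s\,d(w)\big).$$

Summing gives $Z_s(y)\ge(1-2Lr^{-2})\tilde Z_r-s^3r^{-5}\ge G_s-O(\log r/r)$.

*Upper bound.* Let $c$ be nonempty and $h=-\log p(c)$. If $A_r(c;\xi)>1$ for some $r\ge R$, then $\xi(c)/\sqrt{|c|}>\max(\sqrt{2h},R/2)$. This has probability at most $2p(c)/R$. So with probability $1-O(1/R)$, we have $Z_r(\xi)=\tilde Z_r+Z_r'$ for all $r\ge R$. The two moment bounds then show that

$$H:=\int_R^\infty(Z_r(\xi)-G_r)_+\,dr$$

tends to zero in probability as $R\to\infty$, uniformly in $p$.

Term by term, $Z_r(\xi)\le\frac12e^{Lt^2/2}\big(Z_{r-t}(\xi)+Z_{r+t}(\xi)\big)$. Averaging over $t\in[0,t_0]$ with $t_0\le1$ gives, for all $r\ge R+1$,

$$Z_r(\xi)\le e^{Lt_0^2/2}\big(G_r+O(t_0)+H/t_0\big).$$

Choose $t_0$ small and then $R$ large. ∎

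### B.5 Proof of Theorem 3.4

It suffices to treat an arbitrary sequence of pairs $(V,p)$ with $\varepsilon\to0$. We use these conventions:

- $K\ge1$ is a random variable that is bounded in probability and may change from line to line. The notation $O(\cdot)$ hides a factor $K$.
- $o(1)$ is a quantity that tends to zero in probability.
- Neither depends on $r$ or on the phrase under discussion.
- Inequalities are asserted on events whose probability tends to one.

Put $r_0=(\log1/\varepsilon)^{1/4}$. Choose a deterministic $\theta\to0$ such that Lemma B.1 holds with $\delta=\theta$ and $R=r_0$.

#### Step 0. The trajectory is admissible

True entries contribute nothing to the admissibility sum, by (3). On a false entry, $\xi-y_r=\int_r^\infty D_s\,ds$. Times $s\le4r$ contribute at most $3Lr$ in total.

At later times, false entries with $\xi\le2r$ have $y_s\le s/2$. The expected denoiser mass on entries with $y_s\le s/2$ is $LQ(s/2)$, because $D_s$ is the posterior mean. This is integrable in $s$. So the admissibility sum is at most $3Lr+K\le r^2$ for all $r\ge r_0$.

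Put $a_S=A_r(Y_S;y_r)$. Apply Lemma B.1 to each phrase $Y_S$, conditionally on $Y$, and use (3). For all $r\ge r_0$,

$$\sum_{w\text{ with agreement set }S}\!\!A_r(w;y_r)\le a_S\big(G_r(Y_S)+\theta\big),\qquad \sum_{w\supseteq Y_S}A_r(w;y_r)\ge a_S\big(G_r(Y_S)-\theta\big).\tag{11}$$

#### Step 1. Blocks

Let $t(B|S)$ be the largest root of $rg_B+|B|r^2/2=-\log p(Y_B|Y_S)$. Start from $S_0=\emptyset$. Let $B_j$ minimize $t(B|S_{j-1})$ over nonempty $B\subseteq[L]\setminus S_{j-1}$, call the minimum $T_j$, and put $S_j=S_{j-1}\cup B_j$. Stop at $S_m=[L]$.

Set $T_0=0$, $T_{m+1}=\infty$, $u_j=Y_{S_j}$ and $h_j(C)=-\log p(Y_C|u_{j-1})$. For $T_j\le r<T_{j+1}$, write $\Sigma=\Sigma(r)=S_j$ and $u(r)=u_j$.

There is $\mu\in(0,1]$, with $1/\mu$ bounded in probability, such that the following hold.

- **(B1)** $|g_l|\le K$ and $T_1\ge r_0^2/\sqrt L$.
- **(B2)** $T_{j+1}\ge T_j+\mu$.
- **(B3)** $h_j(C)\ge T_jg_C+|C|T_j^2/2+\mu T_j$ for $\emptyset\ne C\subsetneq B_j$. For $C\in\{\emptyset,B_j\}$, equality holds without the last term.
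- **(B4)** $p(Y_S)\le K\prod_je^{-h_j(S\cap B_j)}$ for all $S$. For $S=S_i$, equality holds without $K$.
- **(B5)** $G_r(u_j)\ge1/K$ for $r\le T_{j+1}+\mu$.

Each probabilistic bound in their proofs is made for fixed sets and followed by a union bound.

For (B1), use $p(Y_B)\le\varepsilon$.

For (B2), minimality gives $t(B_j\cup B'|S_{j-1})\ge T_j$. Subtracting the equation for $B_j$ gives $t(B'|S_j)\ge T_j$. For fixed disjoint $S,B,B'$, condition on $Y$ and $g_B$. Then $t(B|S)$ is fixed and $t(B'|S\cup B)$ has bounded density on $[1,\infty)$. This gives the gap.

For (B3), minimality gives the inequality with $\mu=0$. For fixed $\emptyset\ne C\subsetneq B$, given $Y$ and $g_B$, the variable $g_C$ is Gaussian with variance at least $1/2$. This gives the margin.

For (B4), direct summation shows that

$$\mathbb E\,\frac{p(Y_C)\,p(Y_{C'})}{p(Y_{C\cup C'})\,p(Y_{C\cap C'})}\le1.$$

So all these ratios are at most $K$. Take $C=S\cap S_j$ and $C'=S_{j-1}$, and multiply over $j$.

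For (B5), the variable $t_S=\min_Bt(B|S)$ satisfies $\mathbb P(t_S\ge r\mid Y_S)=G_r(Y_S)$. Hence $\mathbb P(G_{t_S}(Y_S)\le x)\le x$. Now use the monotonicity and Lipschitz continuity of $G$, decreasing $\mu$ if needed.

By (B1), (B3) and (B4), $W_S(r)-W_\Sigma(r)\le K-\sum_jT_j|r-T_j|/4$, where the sum is over blocks on which $S$ and $\Sigma$ differ. Thus $S(r)=\Sigma(r)$ outside a set of times of length $o(1)$.

#### Step 2. The trajectory commits to $B_j$ at time $T_j$

For $l\in B_j$, write $\eta_l(r)=g_l+\max(r,T_j)+d_l(r)$. The function $d_l$ is largest at $T_j$, where it equals $b_l(T_j)\ge0$. For $C\subseteq B_j$, define

$$\psi_j(C)=r\eta_C(r)-|C|r^2/2-h_j(C),\qquad f_j(C)=e^{\psi_j(C)-\psi_j(\Sigma\cap B_j)}.$$

By (B4), for all $r$,

$$a_S/a_\Sigma\le K\prod_jf_j(S\cap B_j).\tag{12}$$

For $r\ge r_0$, (11) and (B5) show that the right side of (12) also bounds the posterior probability of agreement set $S$.

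For $C\ne\Sigma\cap B_j$, substituting (B3) and using (3) gives

$$f_j(C)\le e^{-T_j(r-T_j)/2}\qquad(r\ge T_j),\tag{13}$$

$$\log f_j(C)\le r\,d_C(r)-(T_j-r)g_C-\tfrac{|C|}2(T_j-r)^2-\mu T_j\mathbf 1\{C\ne B_j\}\qquad(r<T_j).\tag{14}$$

Equality holds in (14) for $C=B_j$.

*After $T_j$.* We show by downward induction on $j$ that $d_l\le K/T_j$ for $l\in B_j$. If this holds for all later blocks, their factors in (12) are at most $K$, by (13) and (14). For $r\ge T_j$, the remaining factors are at most one. Thus $1-D^l_r(Y_l)\le Ke^{-T_j(r-T_j)/2}$. Integration gives $b_l(T_j)\le K/T_j$, which completes the induction.

Consequently every $f_j$ is at most $K$, and $a_\Sigma/K\le Z_r(y_r)\le Ka_\Sigma$ for $r\ge r_0$.

*Before $r_0$.* Fix $j$ and abbreviate $T=T_j$, $B=B_j$, $k=|B|$, $c=Y_B$ and $\Delta(r)=y_r(c)-z(c)$.

For $r\le r_0$, Jensen's inequality and $y_r\ge z$ give

$$Z_r(y_r)\ge\exp\Big(r\sum_wp(w)z(w)-Lr^2/2\Big)\ge e^{-Lr_0^2},$$

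since the Gaussian sum has variance at most $L\varepsilon$. If $S$ meets $B$, then $a_S\le Ke^{-(T-r)^2/4}$ by (12) and (14). Markov's inequality gives $\int_0^{r_0}Z_r(Y_S;\xi)\,dr\le Kr_0$. With (3) and (B1), these bounds give $\Delta(r_0)\le e^{-T}$.

*Between $r_0$ and $T$.* Put $\beta=-T\,d_B(0)\ge-K$. For $r<T$, the function $f=f_j(B)$ equals $e^{r\Delta}f^0$, where

$$f^0(r)=\exp\big(-\beta r/T-(T-r)g_B-k(T-r)^2/2\big).$$

On $[r_0,T)$, (12) and (14) give

$$0\le\Delta'-kP_r(c)\le Ke^{-\mu T-(T-r)^2/4},\qquad P_r(c)\le Kf(r).\tag{15}$$

On $[T-\mu,T)$ we also have $P_r(c)\ge f(r)/K$. This follows from (11) and (B5), because there $a_{S_j}/a_\Sigma=f(r)$.

While $d_B(r)\le-8\log T/T$, (14) and (15) bound the total increase of $\Delta$ by $KT^{-8}$. Since $d_B(T)\ge0$, it follows that $\beta\le9\log T$ and $\Delta(T)\le10\log T/T$. Therefore $f^0\le Ke^{-\beta-(T-r)^2/4}$ for all $r$, and $f^0\ge e^{-\beta}/K$ for $|r-T|\le1$.

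Differentiating $e^{-r\Delta}$ gives

$$\int_0^Tr\Delta'e^{-r\Delta}\,dr=1-e^{-T\Delta(T)}-\int_0^T\Delta e^{-r\Delta}\,dr.\tag{16}$$

The last integral is $o(1)$. Indeed, $\Delta$ is exponentially small in $T$ before $T-\sqrt T$, and at most $10\log T/T$ afterwards.

The left side of (16) lies between $Te^{-\beta}/K$ and $KTe^{-\beta}+o(1)$. It is at most one, so $e^{-\beta}\le K/T$. Hence $T\Delta(T)\ge\beta\to\infty$, and both sides of (16) equal $1-o(1)$. This in turn forces $e^{-\beta}\ge1/(KT)$. We conclude that

$$f^0(r)\le\frac KTe^{-(T-r)^2/4}\ \text{ for all }r,\qquad f^0(r)\ge\frac1{KT}\ \text{ for }|r-T|\le1.\tag{17}$$

*Consequences.* For $l\in B$,

$$\int_0^\infty\big|D_r^l(Y_l)-\mathbf 1\{r>T\}\big|\,dr\le\Delta(T)+K/T=o(1).\tag{18}$$

Since $r\Delta$ is nondecreasing, (17) gives $\int_0^Tf\le K\int_{T-\mu}^Tf\le K\Delta(T)=o(1)$. Together with (13) and (14), this shows that

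$$\omega(r):=\sum_j\ \sum_{C\subseteq B_j,\ C\ne\Sigma\cap B_j}f_j(C)$$

satisfies $\int_0^\infty\omega=o(1)$. By (11), (12) and (B5),

$$\frac{a_\Sigma}{Z_r(y_r)}=\frac1{G_r(u(r))}+O(\theta+\omega(r))\qquad(r\ge r_0).\tag{19}$$

#### Step 3. Loads along the path $u(r)$

Let $\Lambda_c(r)=\int_0^r\lambda_s(c|u(s))\,ds$, with rate zero once a position of $c$ is unmasked. We prove three statements.

- **(R1)** $\lambda_r(c|u_i)\le K$ for all $c$ and all $r\le T_{i+1}+\mu$.
- **(R2)** For $c=Y_{B_j}$, we have $\Lambda_c(T_j)=1+o(1)$, and $\lambda_r(c|u_{j-1})\ge1/K$ for $|r-T_j|\le\mu$.
- **(R3)** Every other phrase has $\Lambda_c(\infty)\le1-1/K$.

*The blocks.* Keep the notation of Step 2. For $r_0\le r<T$ and $u=u(r)$, (11) and (12) give

$$P_r(c)=\frac{a_{\Sigma\cup B}}{Z_r(y_r)}\big(G_r(uc)+O(\theta)\big)+O(f\omega).$$

Here $a_{\Sigma\cup B}/a_\Sigma=e^{r\Delta}A_r(c|u;z)\le Kf$. By (17) and (19),

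$$\big|kr\,e^{-r\Delta}P_r(c)-\lambda_r(c|u)\big|\le Ke^{-(T-r)^2/4}\big(\theta+\omega(r)\big).$$

The right side integrates to $o(1)$. On $[0,r_0]$, both $\lambda_r$ and $r\Delta'$ integrate to $o(1)$. Thus (15) and (16) give $\Lambda_c(T)=1+o(1)$.

Also $\lambda_r(c|u_{j-1})\ge krf^0(r)G_r(u_j)$. With (17) and (B5), this proves (R2).

*A bound for false phrases.* Call a nonempty phrase false if all its entries are false. For a false $c$ disjoint from $S$, put

$$N(c|S)=\frac{p(c|Y_S)}{Q\big(\xi(c)/\sqrt{|c|}\big)}.$$

Given $Y$, the denominator is uniform on $[0,1]$. So $\mathbb P(N(c|S)\ge x\mid Y)\le p(c|Y_S)/x$, and a union bound gives $\max_{c,S}N(c|S)\le K$.

For real $x$, the supremum and the integral of $\sigma e^{\sigma x-\sigma^2/2}$ over $\sigma\ge0$ are at most an absolute constant times $(1+x_+)e^{x_+^2/2}$. This is at most an absolute constant times $1/Q(x)$. Hence

$$\sup_{r\ge0}\,rA_r(c|Y_S;\xi)+\int_0^\infty rA_r(c|Y_S;\xi)\,dr\le K\,N(c|S).\tag{20}$$

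*Phrases containing a true token.* Split any phrase on the masked positions of $u_i$ as $c=Y_Cc'$, where $c'$ is false or empty. By (3),

$$A_r(c|u_i;z)\le A_r(Y_C|u_i;z)\,A_r(c'|Y_{S_i\cup C};\xi).$$

By (B4), the first factor is at most $K$ times a product over the blocks that meet $C$. The calculation behind (14), with $\eta_l(0)$ in place of $\eta_l(r)$, is valid for every $r\ge0$. With (17), it bounds the term for $B_j$ by

$$KT_j^{-1}e^{-(T_j-r)^2/4}\ \text{ if }B_j\subseteq C,\qquad Ke^{-\mu T_j}e^{-(T_j-r)^2/4}\ \text{ otherwise}.$$

Together with (20) and (B5), this proves (R1).

It also gives $\Lambda_c(\infty)=o(1)$ whenever $C\ne\emptyset$ and $c$ is not a block. If $c'$ is nonempty, (20) absorbs the factor $r$ in (7), and a factor $T_j^{-1}$ or smaller remains. If $c'$ is empty, then $C$ meets two blocks or meets one block partially, and again a vanishing factor remains.

*False phrases.* If $\max_SN(c|S)<\sqrt\theta$, then $\Lambda_c(\infty)=o(1)$ by (20).

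Consider the other false phrases. Given $Y$, the event of Lemma B.1 for $Y_Sc$ is independent of $\xi(c)$. The expected number of pairs $(c,S)$ among these phrases for which it fails is at most $8^L\sqrt\theta$. So we may assume that it holds for all of them.

Fix such a $c$. Put $\Delta(r)=y_r(c)-z(c)$ and $n(r)=e^{r\Delta(r)}\lambda_r(c|u(r))$. By (3) and (20), $\int_0^\infty n\le K$. For $r\ge r_0$, while $c$ is disjoint from $u=u(r)$, Lemma B.1 and (19) give

$$r\Delta'\ge|c|\,rP_r(c)\ge|c|\,rA_r(c|u;y_r)\big(G_r(uc)-\theta\big)\frac{a_\Sigma}{Z_r(y_r)}\ge n(r)-KrA_r(c|u;\xi)\big(\theta+\omega(r)\big).$$

By (20), the error term integrates to $o(1)$.

For early times, let $h=-\log p(c)\ge r_0^4$. The bound $N(c|\emptyset)\le K$ gives $\xi(c)\le\sqrt{2L(h+\log K)}$. Hence $\int_0^{r_0}n\le Kr_0^2e^{-h/2}=o(1)$.

It follows that $r\Delta(r)\ge\int_0^rs\Delta'(s)\,ds\ge\int_0^rn-o(1)$ for all $r$. Therefore

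$$\Lambda_c(\infty)=\int_0^\infty n\,e^{-r\Delta}\,dr\le e^{o(1)}\Big(1-e^{-\int_0^\infty n}\Big)\le1-\frac1K.$$

This completes the proof of (R3).

#### Step 4. The race follows this path

Suppose the race has unmasked $Y_{B_1},\dots,Y_{B_{j-1}}$ at times $T_i+o(1)$. Continue its loads in state $u_{j-1}$. By (R1), up to time $T_j$ the load of every remaining phrase differs from $\Lambda_c$ by $o(1)$. By (R2), the load of $Y_{B_j}$ reaches one at time $T_j+o(1)$.

At that time, every other remaining load is at most $\Lambda_c(T_j)+o(1)\le1-1/K$. For later blocks this follows from (R2) and (B2). For all other phrases it follows from (R3). So $Y_{B_j}$ is unmasked next.

Induction proves part 1 of the theorem. Part 2 follows from (18), and part 3 from the end of Step 1. ∎

### B.6 Proof of Corollary 3.5

*Part 1.* By (10), $\log p(Y_S)=-|S|r_V^2/2+o(r_V)$ for every $S$. In particular $p(Y_l)\to0$ in probability, which forces $\varepsilon\to0$.

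It follows that $t(B|S)=r_V-g_B/|B|+o(1)$. So the blocks are single positions and $T_j=r_V+O(1)$. Since $G_r(Y_S)$ is the conditional survival function of $\min_Bt(B|S)$,

$$\sup_{r\ge0}\big|G_r(Y_S)-\Phi(r_V-r)^{L-|S|}\big|=o(1).\tag{21}$$

Run the masked race in the time $\log\Phi(r_V)-\log\Phi(r_V-r)$. Define the load of a token as the elapsed fraction of its clock. The result is Algorithm 1 restricted to single tokens $c$, with rates

$$\lambda^{\rm mask}_r(c|u)=\frac{p(c|u)}{E(c)}\,\frac{\varphi(r_V-r)}{\Phi(r_V-r)}.$$

Step 4 is unaffected by removing losing phrases or by changing loads by $o(1)$. It therefore suffices to show, uniformly over single tokens $c$, that

$$\int_0^{T_{i+1}+\mu}\big|\lambda_r(c|u_i)-\lambda_r^{\rm mask}(c|u_i)\big|\,dr=o(1).\tag{22}$$

Let $N^0=p(c|u_i)/Q(z(c))$. For false tokens, $N^0\le N(c|S_i)\le K$. For true tokens, $z(c)=r_V+O(1)$, and the bound $A_r(c|u_i;z)\le K/r_V$ of Step 3, taken at $r=z(c)$, gives $N^0\le K$.

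Both rates in (22) have integral at most $KN^0$, by the inequality preceding (20) and by $E(c)\ge Q(z(c))$. So we need only consider tokens with $N^0\ge x$, where $x\to0$ sufficiently slowly.

For all these tokens, the phrase $u_ic$ obeys the surprisal estimate above and (21). For true tokens this has been shown. For false tokens, sum $\mathbb P(N(c|S)\ge x\mid Y)\le p(c|Y_S)/x$ over the tokens that violate either estimate. The expected sum is $o(1)/x$, which tends to zero.

The surprisal estimate and $x\le N^0\le K$ give $z(c)=r_V+o(1)$. Now write

$$\lambda_r(c|u_i)=N^0\,\frac{r\,Q(z(c))}{\varphi(z(c))}\,\varphi(z(c)-r)\,\frac{G_r(u_ic)}{G_r(u_i)}.$$

We have $r_VQ(z(c))/\varphi(z(c))\to1$ and $E(c)/Q(z(c))\to1$. By (21), the last ratio is $1/\Phi(r_V-r)+o(1)$ on the range of integration. This proves (22).

*Part 2.* Split $V$ into $n$ equal classes with $\log n\sim\alpha r_V$. Let $p$ be uniform on pairs of tokens from a common class. Its relative entropy from uniform is $\log n$, and

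$$t(\{l\}|\emptyset)=r_V-g_l+o(1),\qquad t(\{1,2\}|\emptyset)=r_V-\tfrac12(\alpha+g_1+g_2)+o(1).$$

Up to an event of vanishing probability, $B_1=\{1,2\}$ exactly when $|g_1-g_2|<\alpha$. This has probability $2\Phi(\alpha/\sqrt2)-1$. On this event, Step 2 gives

$$z^l_{Y_l}=g_l+T_1+o(1)\le r_V-\tfrac12\big(\alpha-|g_1-g_2|\big)+o(1).$$

Each row of $z$ has maximum $r_V+o(1)$, so neither token of $Y$ is a row maximum. The marginals of $p$ are uniform, so the first token of the masked race is a row maximum. The two outputs therefore differ. ∎

### B.7 Claims of Section 4

The maximum of $|V|-1$ standard normals is $r_V+o(1)$ in probability. Hence $\tau(r)=\Phi(r-r_V)+o(1)$ uniformly in $r$. Conditioning on that maximum also gives $\tau'\le1$.

*Nearly uniform data.* For uniform $\pi$, position $l$ enters $S^\pi$ at time $r_V-g_l+o(1)$, where $\tau=\Phi(-g_l)+o(1)$. Apply Corollary 3.3 on $[r_V-R,r_V+R]$, bound the integrand by $2L$ elsewhere, and let $R\to\infty$.

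*Zipf's law.* Here $\varepsilon\to0$, and $-\log p(Y_l)/\log|V|$ converges in distribution to a uniform variable on $[0,1]$. By independence, the blocks are single positions, with $\hat T_l=\sqrt{-2\log p(Y_l)}+O(1)$. So $r_V-\hat T_l\to\infty$ in probability, and $\tau(\hat T_l)\to0$.

*Reed–Solomon codes.* Here $p(Y_B)=|V|^{-\min(|B|,d)}$, so $t(B|\emptyset)=r_V\sqrt{\min(|B|,d)/|B|}+O(1)$. The coefficient of $r_V$ is uniquely smallest at $B=[L]$, so the race ends in one jump. Before that jump, the loads of all codewords are the same increasing function of $z(w)$. The winner maximizes $z(w)$, and is therefore the codeword nearest to $z$. ∎
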